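# In-Sample Calibration for Robust Causal Estimation: Optimal Error Bounds at Every Confidence Level without Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strict overlap, the sample-splitting schemes proposed for calibrating propensity scores in double machine learning (DML) share one normal limit. In simulations they behave very differently. We prove that the difference is real and can be as large as a power of the sample size. For bounded outcomes and any degree of overlap, unclipped isotonic calibration on the estimation sample attains the optimal error, up to a constant, at every confidence level and under every amount of adversarial contamination. The calibration step has no tuning parameter. The learners enter only through ordinary prediction errors, which count like an equal fraction of corrupted records. When the inverse propensity scores are integrable and the learners are accurate, the tails are Gaussian with the efficient variance over the whole moderate deviation range. In contrast, every estimator with weights fitted out of sample, and every robust mean of the DML scores, misses our bound by a polynomial factor, even when given the true propensity score. The reason is that in-sample isotonic weights behave as if they had been clipped at all levels at once.

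## 1 Introduction

### 1.1 Motivation

Let $D\in\{0,1\}$ be a treatment, $Y$ an outcome and $X$ a vector of covariates. Write $m_0(X)=\mathbb E[D\mid X]$ and $g_0(D,X)=\mathbb E[Y\mid D,X]$. Under unconfoundedness, the average treatment effect is
$$\theta_0=\mathbb E[g_0(1,X)-g_0(0,X)].$$
The DML estimator of $\theta_0$ (Chernozhukov et al., 2018) divides residuals by an estimate of $m_0$ or $1-m_0$, so a few units can dominate it. The usual remedy is to clip the estimated scores. However, the best threshold depends on the overlap, the accuracy of the learners, the desired confidence and the number of faulty records.

Klaassen, Rabenseifner, Kueck and Bach (2025) study a different remedy, calibration of the scores, and ask which part of the sample should be used for it. In their main table, uncalibrated random forest scores give the DML estimator root mean squared errors above $10^7$. Isotonic calibration on the estimation sample, fold by fold or pooled, gives errors between $0.06$ and $0.12$ with essentially no clipping. Isotonic calibration on a separate sample still needs clipping, and even then its error is up to twice as large. Their theory cannot distinguish these schemes. It assumes that the true and the calibrated scores stay away from zero and one, and it yields the same limit for all of them.

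This paper gives a theory that does distinguish them. Let $\tilde\theta$ be the unclipped in-sample estimator based on $N$ records, and let $V=\mathbb E[1/\min(m_0,1-m_0)]$. Suppose that the learners have squared prediction error at most $\varepsilon$ and that an adversary replaces $j$ records. A special case of our main theorem is that, for every $x\ge1$,
$$|\tilde\theta-\theta_0|\le C\left\{\sqrt{\frac{Vx}{N}}+\kappa\Big(\frac jN+\varepsilon\Big)\right\}\quad\text{with probability at least }1-e^{-x}.$$
Here $\kappa(s)$ is at most linear in $s$ under strict overlap, and is $o(\sqrt s)$ whenever $V<\infty$. The estimator uses none of $V$, $x$, $j$ and $\varepsilon$.

The general theorem also covers $V=\infty$, and its dependence on $x$ and $j$ is optimal for every distribution of the propensity score. We further obtain the exact tail exponent, and we show that no out-of-sample weighting satisfies such a bound.

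### 1.2 Related Literature

Calibration of propensity scores was studied by Deshpande and Kuleshov (2023), Gutman et al. (2024) and Ballinari and Bearth (2025). Besides Klaassen et al. (2025), the closest work is van der Laan et al. (2024). They introduce the pooled estimator, note that its weights are finite and normalized within level sets, and handle the dependence between folds one fold at a time. We use these observations. Their efficiency theorem assumes bounded true and calibrated weights. Van der Laan and Kallus (2026) prove finite-sample bounds for isotonic importance weights under subexponential coverage and a logarithmic bound on the fitted weights.

Weak overlap can rule out root-$N$ estimation (Khan and Tamer, 2010). Ma and Wang (2020), Hill and Chaudhuri (2024) and Dorn (2025) obtain limit theory through trimming or clipping. For known weights, Ma et al. (2022) determine the minimax mean squared error through a trade-off like the one that defines our function $\omega$. Metelli et al. (2021) and Sakhi et al. (2024) obtain sub-Gaussian bounds with a smoothing parameter that depends on the confidence level. Kuzborskij et al. (2021) avoid truncation by self-normalization, with a random variance proxy. Kim (2026) studies data poisoning of causal estimates.

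For an ordinary mean with finite variance, sub-Gaussian estimators exist (Catoni, 2012), and the trimmed mean is also optimal under contamination (Lugosi and Mendelson, 2021). These estimators are told the confidence level. Devroye et al. (2016) show that this cannot be avoided when the variance is unknown. Calibration escapes their obstruction because it sees more than the weighted outcomes: it also counts the untreated units that each treated unit represents.

Our proofs use the classical optimality of isotonic level sets (Robertson et al., 1988; Jordan et al., 2022), offset symmetrization (Liang et al., 2015) and the coupling method of Marton (1996) and Samson (2000).

**Plan of the Paper.** Section 2 introduces two measures of overlap and the deterministic properties of isotonic weights. Section 3 states the guarantees for in-sample calibration and the matching lower bounds. Section 4 gives the impossibility results for other schemes, and Section 5 discusses the scope. All proofs are in the Supplementary Material.

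## 2 Propensity Score Calibration

### 2.1 Measures of Overlap

Let $q=\min\{m_0(X),1-m_0(X)\}$, so that $V=\mathbb E[1/q]$. For $a>0$ put $A_p(a)=\mathbb E[\min(1,a/q)^p]$, and define
$$\omega(s)=\inf_{a>0}\Big\{A_1(a)+\frac sa\Big\},\qquad \kappa(s)=\inf_{b>0}\Big\{P(q<b)+\frac sb\Big\}.$$
The function $\omega$ will measure sampling error, and $\kappa$ the effect of corrupted records. Both are nondecreasing and concave, hence subadditive, and $0\le\kappa\le\omega\le1$. Typical cases, for $s\to0$, are as follows.

| Overlap | $\omega(s)$ | $\kappa(s)$ |
|---|---|---|
| $q\ge c>0$ | at most $2\sqrt{s/c}$ | at most $s/c$ |
| $V<\infty$ | at most $2\sqrt{Vs}$ | $o(\sqrt s)$ |
| $P(q<t)\asymp t^\beta$, $0<\beta<1$ | $\asymp s^{\beta/(1+\beta)}$ | $\asymp s^{\beta/(1+\beta)}$ |

### 2.2 Isotonic Regression

**Definition 1.** Given real scores $S_i$ and labels $D_i\in\{0,1\}$, let $\tilde f$ minimize $\sum_i(D_i-f(S_i))^2$ over nondecreasing $f:\mathbb R\to[0,1]$. The calibrated scores and weights are
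$$\tilde m_i=\tilde f(S_i),\qquad w_i=\frac{D_i}{\tilde m_i},\qquad v_i=\frac{1-D_i}{1-\tilde m_i},$$
with $0/0=0$.

A *lower set* is a half-line $(-\infty,s)$ or $(-\infty,s]$, or $\emptyset$, or $\mathbb R$. The standard optimality conditions (Robertson et al., 1988, Section 1.3) state that, for every lower set $L$ and every value $c$,
$$\sum_{i:S_i\in L}(D_i-\tilde m_i)\ge0,\qquad \sum_{i:\tilde m_i=c}(D_i-\tilde m_i)=0.\tag{1}$$
In particular all weights are finite. Put $M_t(L)=\sum_{i:S_i\in L}(t-D_i)$.

**Lemma 1.** *For every finite sample and every $t\in(0,1]$:*

*(a) The set $\{\tilde f<t\}$ maximizes $M_t$ over lower sets. No maximizer contains the score of a unit with $\tilde m_i>t$.*

*(b) $\sum_i(w_i-1/t)_+\le t^{-1}\max_LM_t(L)$.*

*(c) Let two samples $(S_i,D_i,R_i)$ and $(S_i',D_i',R_i')$ agree outside an index set $J$, with $|R_i|,|R_i'|\le1$. Then*
$$\Big|\sum_iw_iR_i-\sum_iw_i'R_i'\Big|\le\sum_{i\in J}(2+2w_i+2w_i').$$

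Part (b) says that weight above $1/t$ arises only if some lower set contains too few treated units. Whatever the scores are, this is unlikely unless many units have true propensity of order $t$ or less. Since the bound holds for all $t$, the clipping level becomes a device of the proof. Part (c) says that a record's influence on the entire weight vector is bounded in terms of its own weight.

## 3 Calibration for Double Machine Learning

### 3.1 Algorithms and Assumptions

Split $\{1,\dots,N\}$ into $K\ge2$ fixed folds $I_k$ of size $n=N/K$. Throughout, $C$ denotes a constant that depends only on $K$.

**Assumption 1.** The records $W_i=(Y_i,D_i,X_i)$ are i.i.d. with law $P$, with $Y\in[0,1]$ and $q>0$ almost surely. For each $k$, the fitted pair $(\hat m_k,\hat g_k)$ is independent of $(W_i)_{i\in I_k}$. The score $\hat m_k$ is real valued and $\hat g_k$ takes values in $[0,1]$.

For $i\in I_k$ let $S_i=\hat m_k(X_i)$. We study Algorithms 3 and 5 of Klaassen et al. (2025), with isotonic regression and no clipping.

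**Algorithm A (fold-wise calibration).** Compute $w_i,v_i$ by Definition 1 separately on each fold.

**Algorithm B (full-sample calibration).** Compute $w_i,v_i$ by Definition 1 once, on all $N$ pairs $(S_i,D_i)$.

Both return
$$\tilde\theta=\frac1K\sum_{k=1}^K\tilde\theta_k,\qquad \tilde\theta_k=\frac1n\sum_{i\in I_k}\Big[\hat g_k(1,X_i)-\hat g_k(0,X_i)+(w_i-v_i)\big(Y_i-\hat g_k(D_i,X_i)\big)\Big].\tag{2}$$
Taking $\hat g_k=0$ gives calibrated inverse probability weighting.

A *$j$-contamination* is any sample with outcomes in $[0,1]$ that differs from $(W_i)_{i\le N}$ in at most $j$ records. Outcomes, treatments and covariates may all be altered, with full knowledge of the data and the fitted functions. We write $\tilde\theta'$ for the result of running the calibration step and (2) on the contaminated sample, with the same $(\hat m_k,\hat g_k)$. Contamination of the training step is discussed in Remark 1.

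### 3.2 Stability for Arbitrary Learners

The first result asks nothing of the quality of the learners.

**Theorem 1.** *Let Assumption 1 hold and let $x\ge1$.*

*(a) For Algorithms A and B, with probability at least $1-e^{-x}$,*
$$|\tilde\theta'-\tilde\theta|\le C\kappa\Big(\frac{x+j}N\Big)\quad\text{for all $j$ and all $j$-contaminations.}$$

*(b) For Algorithm A, let $\bar\theta=K^{-1}\sum_k\mathbb E[\tilde\theta_k\mid\hat m_k,\hat g_k]$. With probability at least $1-e^{-x}$,*
$$|\tilde\theta-\bar\theta|\le C\omega(x/N).$$

A poor learner can move the center $\bar\theta$, which depends on the fitted functions. The spread around that center is controlled by the true overlap alone. It is sub-Gaussian whenever $V<\infty$.

### 3.3 Optimal Error Bounds

For a function $\phi=(\phi_k)$ that may depend on the fold, write
$$\mathbb P_N\phi=\frac1N\sum_k\sum_{i\in I_k}\phi_k(W_i),\qquad \bar P\phi=\frac1K\sum_k\int\phi_k\,dP,$$
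where all fitted objects are held fixed in the integral. Let $S=\hat m_k(X)$ and
$$H(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2.$$
We measure the learners by
$$\mathcal E=\inf_f\bar P\,H\big(m_0(X),f(S)\big)+\bar P\big(\hat g(D,X)-g_0(D,X)\big)^2,$$
with the infimum over nondecreasing $f:\mathbb R\to[0,1]$.

The first term is at most the excess log-loss of the best monotone transformation of the score. The second is the excess squared loss of the outcome model on the observed data. Neither involves inverse weights or a supremum norm.

**Theorem 2 (main result).** *Let Assumption 1 hold, and let $x\ge1$ and $\varepsilon\ge0$. For Algorithms A and B, with probability at least $1-e^{-x}-P(\mathcal E>\varepsilon)$,*
$$|\tilde\theta'-\theta_0|\le C\Big\{\omega\Big(\frac xN\Big)+\kappa\Big(\frac jN+\varepsilon\Big)\Big\}\quad\text{for all $j\ge0$ and all $j$-contaminations.}$$

The theorem needs no bound on the true or calibrated weights. It needs no monotonicity of $\mathbb E[D\mid S]$ and no weak dependence between folds.

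Its proof compares $\tilde\theta$ with a whole family of oracle estimators. For $b\in[0,1]$ let
$$\psi_b(W)=g_0(1,X)-g_0(0,X)+\Big(\frac D{m_0(X)\vee b}-\frac{1-D}{(1-m_0(X))\vee b}\Big)\big(Y-g_0(D,X)\big).$$
Each $\psi_b$ has mean $\theta_0$. If $V<\infty$, then $\psi_0-\theta_0$ is the efficient influence function.

**Proposition 1.** *Let Assumption 1 hold and let $0<a\le b\le1$. For Algorithms A and B there is a random variable $Z\ge0$ with $\mathbb Ee^Z\le2$ such that*
$$|\tilde\theta-\mathbb P_N\psi_b|\le C\Big\{A_{4/3}(a)+P(q<2b)+\frac{\mathcal E}b+\frac Z{Na}\Big\}.$$

Thus one unclipped estimator tracks the clipped oracle at whichever threshold the situation calls for. The dependence of Theorem 2 on $x$ and $j$ cannot be improved, for any design.

**Theorem 3.** *Fix any law of $(D,X)$ with $q>0$, and take $\hat m_k=m_0$ and $\hat g_k=1/2$. Let $x\ge1$ and $j\ge1$. Let $\hat\theta$ be any estimator, possibly depending on this law, on $x$ and on $j$.*

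*(a) For some law of a binary outcome with $\mathcal E\le x/N$, the error of $\hat\theta$ is at least $\omega(x/N)/8$ with probability at least $e^{-x}/4$.*

*(b) For some law of a binary outcome with $\mathcal E\le j/N$, and some randomized $j$-contamination, the error is at least $\kappa(j/N)/8$ with probability at least $1/4$.*

**Remark 1 (contaminated training data).** Suppose that each record is replaced, independently with probability $\eta\le1/2$, by a draw from an arbitrary fixed law. Let the whole pipeline run on the observed data. Assumption 1 still holds.

Let $\mathcal E'$ be the error $\mathcal E$ computed for the contaminated law $P'$, which is what ordinary learners target. Each regression function under $P'$ differs from the clean one by at most the conditional probability that a record is contaminated, and this probability has mean $\eta$. Since $P\le2P'$ and $H(p,p')\le2|p-p'|$, we get $\mathcal E\le4\mathcal E'+12\eta$. Also $j\le2\eta N+x$ with probability at least $1-e^{-x}$.

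Theorem 2 therefore gives the error bound $C\{\omega(x/N)+\kappa(\eta+\varepsilon)\}$ with probability at least $1-2e^{-x}-P(\mathcal E'>\varepsilon)$. No robust learner is needed.

### 3.4 Efficiency in the Tails

**Assumption 2.** The law $P$ is fixed, $V<\infty$ and $\sigma^2=\operatorname{Var}(\psi_0)>0$. There are a constant $C_0$ and a sequence $r_N\ge0$ with $\kappa(r_N)=o(N^{-1/2})$ such that
$$P(\mathcal E>r_N+C_0y/N)\le e^{-y}\quad\text{for all }y\ge1.$$

This is the usual form of a fast-rate risk bound (see, e.g., Bartlett et al., 2005). Under strict overlap, the condition on $r_N$ is the familiar $o(N^{-1/4})$ rate for each learner.

**Theorem 4.** *Let Assumptions 1 and 2 hold. For Algorithms A and B, $\sqrt N(\tilde\theta-\theta_0)\rightsquigarrow\mathcal N(0,\sigma^2)$. Moreover, for every sequence $x_N\to\infty$ with $x_N=o(N)$,*
$$\frac1{x_N}\log P\Big(|\tilde\theta-\theta_0|>\sigma\sqrt{\frac{2x_N}N}\Big)\longrightarrow-1.\tag{3}$$
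*The limit (3) also holds for $\tilde\theta'$ under any $j_N$-contamination with $j_N=O(x_N)$.*

This is the exponent of a Gaussian mean with the efficient variance, the benchmark for tail efficiency in the sense of Bahadur (1960). It holds for all deviations between $N^{-1/2}$ and a constant, although $\psi_0$ may have only two moments.

## 4 Comparison of Sample-Splitting Schemes

### 4.1 Oracle Weights

Knowing both nuisance functions is not enough to give the usual estimator property (3), and no vanishing clipping level repairs this.

**Proposition 2.** *Let Assumption 1 hold for a fixed $P$ with $V<\infty$, and suppose that $\mathbb Ee^{c|\psi_0|}=\infty$ for all $c>0$. For every sequence $0\le b_N\to0$ there is a sequence $x_N\to\infty$ with $x_N=o(N)$ such that*
$$\frac1{x_N}\log P\Big(|\mathbb P_N\psi_{b_N}-\theta_0|>\sigma\sqrt{\frac{2x_N}N}\Big)\longrightarrow0.$$

The hypotheses hold for a logistic propensity score with a nondegenerate Gaussian index, when $\operatorname{Var}(Y\mid D,X)$ is bounded away from zero. In this standard design, calibration improves the tails even if the input is the true propensity score.

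### 4.2 Out-of-Sample Weights and Robust Means

We consider two classes of competitors.

- An *out-of-sample estimator* is (2) with $w_i-v_i$ replaced by $(2D_i-1)\hat a_k(D_i,X_i)$, where the function $\hat a_k\ge0$ is independent of fold $k$. This covers standard DML and nested calibration, which are Algorithms 1 and 2 of Klaassen et al. (2025). Any calibrator and any clipping level may be chosen from the training folds, or from knowledge of $P$.
- A *score aggregator* is any function of the $N$ uncalibrated DML scores. Examples are the median of means, Catoni's estimator and trimmed means, with tuning that is fixed or chosen from the scores.

Fix $4\le\Lambda\le\sqrt N$. For $\nu\in\{1,\Lambda\}$ define $P_\nu$ by
$$X\sim\text{Bernoulli}(\nu/\sqrt N),\qquad m_0(1)=N^{-1/2},\qquad m_0(0)=\tfrac12,\qquad Y=\Lambda^{-1/4}DX.$$
The effect is $\theta_\nu=\nu\Lambda^{-1/4}/\sqrt N$. Every method receives $\hat m_k=m_0$ and $\hat g_k=0$.

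Here $V\le3\nu$, $\mathcal E\le\sqrt\nu/N$ and $\kappa(s)\le\min\{s\sqrt N,\ \nu/\sqrt N+2s\}$. So Theorem 2 gives, with probability at least $1-e^{-x}$,
$$|\tilde\theta'-\theta_\nu|\le C\Big\{\sqrt{\frac{\nu x}N}+\frac{\min(j,\nu)}{\sqrt N}+\frac jN\Big\}.\tag{4}$$
Call an estimator *accurate* if $P_\Lambda(\hat\theta\ge\theta_\Lambda/2)\ge1/2$. An estimator that is not accurate already misses (4) on clean data by a factor of order $\Lambda^{1/4}$.

**Theorem 5.** *(a) Let $\hat\theta$ be an accurate out-of-sample estimator and let $1\le j\le n$. Under $P_\Lambda$, with probability at least $1/4$, some $j$-contamination gives $\hat\theta'\ge j/(8\sqrt N)$. Without contamination,*
$$P_\Lambda\Big(\hat\theta\ge\frac j{8\Lambda^{1/4}\sqrt N}\Big)\ge\frac{e^{-\Lambda}}{4K}(Kj)^{-j}.$$

*(b) Let $\hat\theta$ be an accurate score aggregator. Under $P_1$, its error is at least $\Lambda^{3/4}/(4\sqrt N)$ with probability at least $\Lambda^{-4\Lambda}/4$. If at most $4\Lambda$ records are replaced suitably, this error occurs with probability at least $1/4$.*

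Take $\Lambda$ to be a large constant. Then $\sqrt N$ corrupted records give an accurate out-of-sample estimator an error of order one, while Algorithms A and B keep an error of order $N^{-1/2}$. On clean data, a deviation $t/\sqrt N$ has probability at least $e^{-O(t\log t)}$ out of sample, and at most $e^{-ct^2}$ in sample, for large $t\le\sqrt N$.

Now take $\Lambda=N^{1/4}$. For every estimator in either class, accurate or not, the constant in Theorem 2 would have to grow at least like $N^{1/16}$.

## 5 Discussion

Cross-fitting the learners and cross-fitting the calibrator have opposite effects. The first provides the independence in Assumption 1. The second breaks the identity (1), which makes the weights in each level set add up to the number of units in it. Out of sample, every additional treated unit in a rare region adds its full weight. In sample, the treated units share a fixed total. This gives a mechanism for the stability that Klaassen et al. (2025) observed, and a reason beyond saving data to prefer their Algorithms 3 and 5.

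The results have limits. They assume bounded outcomes, whereas the simulations of Klaassen et al. use Gaussian and Poisson outcomes. They concern isotonic calibration and the point estimate, and the constant $C$ has not been optimized. The errors of the two learners enter Theorem 2 as a sum, so it does not replace product-rate results when one learner is much better than the other. Finally, Theorem 5 excludes two broad classes of estimators. It does not exclude every other rule that adapts its weights to the estimation sample.

## References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22.

Ballinari, D. and Bearth, N. (2025). Improving the finite sample estimation of average treatment effects using double/debiased machine learning with propensity score calibration. arXiv:2409.04874.

Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics* 33.

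Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques* 48.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.

Deshpande, S. and Kuleshov, V. (2023). Calibrated and conformal propensity scores for causal effect estimation. arXiv:2306.00382.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics* 44.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Gutman, R., Karavani, E. and Shimoni, Y. (2024). Improving inverse probability weighting by post-calibrating its propensity scores. *Epidemiology* 35.

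Hill, J. B. and Chaudhuri, S. (2024). Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458.

Jordan, A. I., Mühlemann, A. and Ziegel, J. F. (2022). Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. *Annals of the Institute of Statistical Mathematics* 74.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Kim, K. (2026). Data-poisoning audits for causal effect estimation. arXiv:2607.19692.

Klaassen, S., Rabenseifner, J., Kueck, J. and Bach, P. (2025). Calibration strategies for robust causal estimation: theoretical and empirical insights on propensity score-based estimators. arXiv:2503.17290.

Kuzborskij, I., Vernade, C., György, A. and Szepesvári, C. (2021). Confident off-policy evaluation and selection through self-normalized importance weighting. *AISTATS*.

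Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics* 49.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6.

Metelli, A. M., Russo, A. and Restelli, M. (2021). Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

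Sakhi, O., Aouali, I., Alquier, P. and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.

Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Annals of Probability* 28.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Laan, L. and Kallus, N. (2026). Bellman calibration for marginalized importance weighting in offline reinforcement learning. arXiv:2608.24858.

van der Laan, L., Lin, Z., Carone, M. and Luedtke, A. (2024). Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.

# Supplementary Material

## S1 Proofs for Section 2

**Proof of Lemma 1.** (a) By (1),
$$M_t(L)\le\sum_{i:S_i\in L}(t-\tilde m_i)\le\sum_i(t-\tilde m_i)_+.$$
Both inequalities are equalities for $L=\{\tilde f<t\}$. The second is strict if $L$ contains the score of a unit with $\tilde m_i>t$.

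(b) By (1), the weights $w_i$ in a level set with positive fitted value sum to its size. The weights in the zero level set vanish. Hence
$$\sum_i(w_i-1/t)_+=\sum_{i:\tilde m_i<t}(w_i-D_i/t)\le\sum_{i:\tilde m_i<t}(1-D_i/t)=t^{-1}M_t(\{\tilde f<t\}).$$
The same observation gives
$$\sum_iw_i=\#\{i:\tilde m_i>0\}.\tag{5}$$

(c) We first show that deleting treated units cannot raise the fit at a remaining unit. Let $\tilde f^-$ be the new fit, and suppose that $\tilde f(S_i)<t<\tilde f^-(S_i)$ for a remaining unit $i$. Put $L=\{\tilde f<t\}$ and $L^-=\{\tilde f^-<t\}$. Lower sets are nested and $S_i\in L\setminus L^-$, so $L^-\subset L$.

By (a), $M_t(L)-M_t(L^-)\ge0$ in the original sample. The deletion removes only terms $t-1\le0$ from this difference. So $L$ is also a maximizer in the reduced sample, which contradicts (a). By the symmetry $(S,D)\mapsto(-S,1-D)$, deleting controls cannot lower the fit at a remaining unit.

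Now delete the treated units in $J$. No remaining weight decreases, and by (5) the total weight does not increase. So the remaining weights grow by at most $\sum_Jw_i$ in total, and $\sum_iw_iR_i$ changes by at most $2\sum_Jw_i$.

Next delete the controls in $J$. No remaining weight increases, and by (5) the total falls by at most $|J|$. So the sum changes by at most $|J|$ more. Applying both steps to the second sample leads to the same reduced sample, and the claim follows. ∎

## S2 Proofs for Section 3

**Conventions.** Algorithm A averages $K$ estimators, each of which is Algorithm B run on a single fold. Our arguments for Algorithm B also apply to a single fold, and the single-fold errors average to at most $\mathcal E$. We therefore treat Algorithm B, except in Theorem 1(b).

The map $(S,D)\mapsto(-S,1-D)$ exchanges the two arms. So it suffices to bound the treated part of (2),
$$\tilde\mu=\mathbb P_N[\hat g(1,X)+wR],\qquad R=D(Y-\hat g(1,X)).$$
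By (5), $|\tilde\mu|\le2$ for every sample. Bounds containing $A_1(a)$ with $a>1$, or $P(q<2b)$ with $b>1$, are therefore trivial. We write $m=m_0(X)$.

Call $Z\ge0$ a *unit variable* if $\mathbb Ee^Z\le2$. Then $P(Z>y)\le2e^{-y}$. By Jensen's inequality, an average of unit variables over any fixed probability measure is a unit variable, whatever their dependence. Below, $Z$ denotes a unit variable that may change from line to line. It is always a function of the clean sample and the fitted functions.

**Lemma S1.** *Let $\xi=(\xi_k)$ satisfy $|\xi_k|\le1$, where the function $\xi_k$ is determined by $(\hat m_k,\hat g_k)$. For each $\lambda\in(0,1]$ there is a unit variable $Z$ such that, for all lower sets $L$ and their complements,*
$$\big|(\mathbb P_N-\bar P)[\xi1\{S\in L\}]\big|\le\lambda\bar P[\xi^21\{S\in L\}]+\frac{CZ}{N\lambda}.$$
*For a single fold, $Z$ is a unit variable conditionally on its fitted functions.*

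*Proof.* Fix a fold, condition on its fitted functions, and let $\mathbb P_n$ be its empirical measure. Put $\phi_L=\xi1\{S\in L\}$ and
$$U=\sup_L\,n\big\{\lambda(\mathbb P_n-P)\phi_L-2\lambda^2(\mathbb P_n+P)\phi_L^2\big\}\ge0,$$
with the supremum over lower sets. Rational endpoints suffice, so $U$ is measurable.

Introduce an independent copy of the fold and independent random signs $e_i$. Jensen's inequality, symmetrization and the Cauchy–Schwarz inequality give
$$\mathbb Ee^U\le\mathbb E\sup_L\exp\Big(\sum_i\big[2\lambda e_i\phi_L(W_i)-4\lambda^2\phi_L(W_i)^2\big]\Big).$$
Given the data, order the units by score. The partial products of $\exp\{4\lambda e_i\xi(W_i)-8\lambda^2\xi(W_i)^2\}$ form a nonnegative supermartingale starting at one. By Ville's inequality, the square root of its maximum has expectation at most $1+\int_1^\infty u^{-2}du=2$. So $U$ is a unit variable, and for all $L$,
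$$(\mathbb P_n-P)\phi_L\le2\lambda(\mathbb P_n+P)\phi_L^2+Z/(n\lambda).$$

Applying this to $\xi^2$ with $\lambda=1/4$ gives $\mathbb P_n\phi_L^2\le3P\phi_L^2+8Z/n$. Applying it to $\pm\xi$ with $\lambda/8$ in place of $\lambda$ then proves the claim for one fold. Complements are handled by reversing the order. Finally, average over folds. ∎

For $b\in(0,1]$ let $T_b=(Nb)^{-1}\max_LM_b(L)$.

**Lemma S2.** *For each $b\in(0,1]$,*
$$\mathbb P_N(w-1/b)_+\le T_b\le2P(m<2b)+\frac{CZ}{Nb}.$$

*Proof.* The first inequality is Lemma 1(b). For the second, apply Lemma S1 to $\xi=b-D$ with $\lambda=1/3$. We have $\mathbb E[\xi\mid X]=b-m$ and $\mathbb E[\xi^2\mid X]\le m+b$, and
$$b-m+\tfrac13(m+b)=\tfrac23(2b-m)\le2b\,1\{m<2b\}.\qquad∎$$

**Proof of Theorem 1.** Fix $b\in(0,1]$ and let $c_i=2+2\min(w_i,1/b)$. Consider two samples that agree outside $J$. Lemma 1(b), Lemma 1(c) and $\hat g\in[0,1]$ give
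$$|\tilde\mu-\tilde\mu'|\le\frac1N\sum_{i\in J}(c_i+c_i')+2T_b+2T_b'.\tag{6}$$

*(a)* Replacing one record changes each $M_b(L)$ by at most one. So $T_b'\le T_b+j/(Nb)$ for every $j$-contamination. Also $c_i,c_i'\le4/b$. By (6) and Lemma S2, applied to both arms,
$$|\tilde\theta'-\tilde\theta|\le C\Big\{P(q<2b)+\frac{j+Z}{Nb}\Big\},$$
where $Z$ depends on $b$ but not on the contamination.

For each $j\ge1$ choose $b_j$ with $P(q<2b_j)+(x+j)/(Nb_j)\le3\kappa((x+j)/N)$. Let $Z_j$ be the corresponding unit variable. The probability that $Z_j>x+j+1$ for some $j$ is at most $\sum_{j\ge1}2e^{-x-j-1}\le e^{-x}$. This proves (a).

*(b)* Fix one fold and condition on its fitted functions. In (6) the sample size is now $n$.

*Step 1: size of the truncated weights.* We have
$$\min(w,1/b)^2\le2\int_0^{1/b}(w-u)_+\,du\le2w+2\int_b^1(w-1/t)_+\frac{dt}{t^2}.$$
Apply Lemma S2 at each $t$, and use
$$\int_b^1P(m<2t)\frac{dt}{t^2}\le\frac{2A_1(b)}b,\qquad\int_b^1\frac{dt}{t^3}\le\frac1{2b^2}.$$
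Since $\mathbb P_nw\le1$, $b\le A_1(b)$ and $P(m<2b)\le2A_1(b)$, we obtain
$$G:=b\,\mathbb P_nc^2+T_b\le C\Big\{A_1(b)+\frac Z{Nb}\Big\}.\tag{7}$$

*Step 2: Marton's coupling.* Let $Q$ be a law for the fold with finite relative entropy $\mathrm{KL}=\mathrm{KL}(Q\|P^n)$. There is a coupling of $\mathbf W\sim P^n$ and $\mathbf W'\sim Q$ such that
$$\mathbb E\sum_i(\pi_i^2+\pi_i'^2)\le2\,\mathrm{KL},\tag{8}$$
where $\pi_i=P(W_i\ne W_i'\mid\mathbf W)$ and $\pi_i'=P(W_i\ne W_i'\mid\mathbf W')$.

We recall the argument. At step $i$, couple $P$ maximally with the conditional law of $W_i'$ given $W'_1,\dots,W'_{i-1}$. Let $r_i$ be the density of that law with respect to $P$. Given the past and $W_i$, the mismatch probability is $(1-r_i(W_i))_+$. Given the past and $W_i'$, it is $(1-1/r_i(W_i'))_+$. Conditioning also on later coordinates of the same sample leaves these probabilities unchanged. By Jensen's inequality,
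$$\mathbb E(\pi_i^2+\pi_i'^2)\le\mathbb E\int\frac{(r_i-1)^2}{r_i\vee1}\,dP\le2\,\mathbb E\int r_i\log r_i\,dP.$$
The chain rule for relative entropy gives (8).

*Step 3: concentration.* Take expectations in (6) under this coupling, and use $c_i\pi_i\le bc_i^2/2+\pi_i^2/(2b)$. By (8),
$$|\mathbb E_Q\tilde\mu-\mathbb E\tilde\mu|\le2\mathbb EG+2\mathbb E_QG+\frac{\mathrm{KL}}{nb}.$$
The entropy inequality gives $\mathbb E_QZ\le\mathrm{KL}+\log\mathbb Ee^Z\le\mathrm{KL}+\log2$. Insert (7) and optimize over $b$ to get
$$|\mathbb E_Q\tilde\mu-\mathbb E\tilde\mu|\le C\omega\big((1+\mathrm{KL})/N\big).$$

Suppose that the event $\{\tilde\mu-\mathbb E\tilde\mu>C\omega((1+y)/N)\}$ had probability at least $e^{-y}$. Conditioning $P^n$ on it would give a law $Q$ with $\mathrm{KL}\le y$ that violates the last display. The lower tail is the same. Take $y=x+\log(4K)$ and a union bound over signs, arms and folds. ∎

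**Proof of Proposition 1.** For nondecreasing $f:\mathbb R\to[0,1]$ define
$$\Delta_t^f=1\{f(S)<t\}-1\{m<t\},\qquad\mathcal L(f)=\int_b^1\bar P\big[(m-t)\Delta_t^f\big]\frac{dt}{t^2}.$$
Here $(m-t)\Delta_t^f=|m-t|\,|\Delta_t^f|$, and $\Delta_t^f$ vanishes unless $t$ lies between $m$ and $f(S)$. Write
$$\ell(u)=u-1-\log u,\qquad\rho=A_{4/3}(a)+\frac Z{Na}.$$

*Step 1: approximation error.* We claim that
$$\mathcal L(f)\le\frac2b\,\bar P\big(\sqrt m-\sqrt{f(S)}\big)^2.\tag{9}$$
We bound the integral over $t$ pointwise, writing $p=f(S)$.

If $p\ge m$, then $(t-m)/t^2\le(2/b)(1-\sqrt{m/t})$ on the range of integration. The integral of the right side over $[m,p]$ is $(2/b)(\sqrt p-\sqrt m)^2$.

If $p<m$, put $p'=p\vee b$. The integral is zero when $p'\ge m$, and equals $\ell(m/p')$ otherwise. For $y\ge1$ we have $\ell(y^2)\le2(y-1)^2$, because the right side minus the left has derivative $2(y-1)^2/y$. So the integral is at most $2(\sqrt m-\sqrt{p'})^2/p'$. This proves (9).

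*Step 2: a uniform bound.* Let $\xi_t$ be either $D-t$ or $R$. We claim that, simultaneously for all $f$,
$$\int_b^1\big|(\mathbb P_N-\bar P)[\xi_t\Delta_t^f]\big|\frac{dt}{t^2}\le\frac12\mathcal L(f)+C\rho.\tag{10}$$
Let $\lambda_t=(a/t)^{2/3}\le1$, and write
$$\Delta_t^f=1\{m\ge t\}1\{f(S)<t\}-1\{m<t\}1\{f(S)\ge t\}.$$
Apply Lemma S1 with $\lambda=\lambda_t/10$ to $\xi_t1\{m\ge t\}$ and to $\xi_t1\{m<t\}$. Since $\mathbb E[\xi_t^2\mid X]\le m+t\le|m-t|+2t$,
$$\big|(\mathbb P_N-\bar P)[\xi_t\Delta_t^f]\big|\le\frac1{10}\bar P\big[(|m-t|+2t\lambda_t)|\Delta_t^f|\big]+\frac{CZ_t}{N\lambda_t},$$
where the unit variable $Z_t$ does not depend on $f$.

Outside the event $F_t=\{|m-t|<t\lambda_t/2\}$ we have $2t\lambda_t\le4|m-t|$. So the left side of (10) is at most
$$\frac12\mathcal L(f)+\mathbb E\int_b^1\lambda_t1_{F_t}\frac{dt}t+\frac CN\int_b^1\frac{Z_t\,dt}{\lambda_tt^2}.$$
The last term is at most $CZ/(Na)$, because $\int_a^1\lambda_t^{-1}t^{-2}dt\le3/a$.

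On $F_t$ we have $2m/3<t<2m$. Hence $\lambda_t\le\lambda_*:=\min\{1,3a/(2m)\}^{2/3}$ and $|t-m|<m\lambda_*$. The integral in the middle term is therefore at most $3\lambda_*^2$, whose expectation is at most $6A_{4/3}(a)$. This proves (10).

*Step 3: the isotonic fit.* By Lemma 1(a), for every $t$ and $f$,
$$\mathbb P_N[(D-t)\Delta_t^{\tilde f}]\le\mathbb P_N[(D-t)\Delta_t^f].$$
Integrate against $dt/t^2$ and apply (10) to both sides. This gives $\frac12\mathcal L(\tilde f)\le\frac32\mathcal L(f)+C\rho$. Taking the infimum over $f$ and using (9),
$$\mathcal L(\tilde f)\le6\mathcal E/b+C\rho.\tag{11}$$

*Step 4: expansion.* Put $g=g_0(1,X)$ and $h=g-\hat g(1,X)$, so that $\bar P[mh^2]\le\mathcal E$. Put $\alpha=1/(m\vee b)$ and $\tilde\alpha=1/(\tilde f(S)\vee b)$. Then
$$w=D\tilde\alpha+(w-1/b)_+,\qquad\tilde\alpha-\alpha=\int_b^1\Delta_t^{\tilde f}\,\frac{dt}{t^2},\qquad\mathbb E[R\mid X]=mh.$$
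It follows that
$$\begin{aligned}\tilde\mu-\mathbb P_N[g+D\alpha(Y-g)]={}&\mathbb P_N[(w-1/b)_+R]+(\mathbb P_N-\bar P)[R(\tilde\alpha-\alpha)]\\&+\mathbb P_N[h(D\alpha-1)]+\bar P[mh(\tilde\alpha-\alpha)].\end{aligned}$$
Lemma S2 bounds the first term. Inequalities (10) and (11) bound the second.

For the third term, $|\bar P[h(D\alpha-1)]|\le P(m<b)$. Apply Lemma S1 to $\xi=bh(D\alpha-1)$ with $L=\mathbb R$ and $\lambda=1$. We have $\mathbb E[(D\alpha-1)^2\mid X]\le2\alpha$ and $b\alpha\le1\{m<b\}+m/b$. So the third term is at most
$$3P(m<b)+2\mathcal E/b+CZ/(Nb)$$
in absolute value.

For the fourth term, let $u=\tilde\alpha/\alpha$. Replacing $m$ by $m\vee b$ in the definition of $\mathcal L(\tilde f)$ does not increase it, and turns it into $\bar P\ell(u)$. Thus $\bar P\ell(u)\le\mathcal L(\tilde f)$.

The inequality $\ell(u)\ge(u-1)^2/\{2(u\vee1)\}$ implies $|u-1|\le\sqrt{2\ell(u)}+2\ell(u)$. Since $m\alpha\le\min(1,m/b)$ and $|h|\le1$,
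$$|mh(\tilde\alpha-\alpha)|=m\alpha|h|\,|u-1|\le\frac{mh^2}{2b}+3\ell(u).$$
So the fourth term is at most $\mathcal E/b+3\mathcal L(\tilde f)$ in absolute value. Use (11) and $b\ge a$, and add the two arms. ∎

**Proof of Theorem 2.** For $0<a\le b\le1$ we have $|\psi_b|\le2/a$ and
$$\mathbb E\psi_b^2\le1+2\,\mathbb E[1/(q\vee a)]\le3A_1(a)/a.$$
Lemma S1 with $\xi=a\psi_b/2$, $L=\mathbb R$ and $\lambda=1$ gives $|\mathbb P_N\psi_b-\theta_0|\le C\{A_1(a)+Z/(Na)\}$. Combining this with Proposition 1 and $A_{4/3}\le A_1$,
$$|\tilde\theta-\theta_0|\le C\Big\{A_1(a)+\frac Z{Na}+P(q<2b)+\frac{\mathcal E}b\Big\}.$$

Choose $a$ and $b'$ such that
$$A_1(a)+\frac x{Na}\le2\omega(x/N),\qquad P(q<2b')+\frac\varepsilon{b'}\le2\kappa(\varepsilon)+\omega(x/N).$$
Take $b=a\vee b'$, so that $P(q<2b)\le P(q<2b')+2A_1(a)$. On the event $\{Z\le x+2,\ \mathcal E\le\varepsilon\}$, the clean error is at most $C\{\omega(x/N)+\kappa(\varepsilon)\}$.

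Finally, apply Theorem 1(a) at level $x+1$. By subadditivity,
$$\kappa\big((x+1+j)/N\big)\le2\omega(x/N)+\kappa(j/N).$$
The total failure probability is at most $2e^{-x-2}+e^{-x-1}+P(\mathcal E>\varepsilon)$, and the first two terms sum to less than $e^{-x}$. ∎

**Proof of Theorem 3.** Let $d^*(X)$ be the less likely treatment, with ties broken toward $1$. For a function $\phi(X)\in[0,1]$, define laws $P_\pm$ with binary outcomes by
$$g_\pm(d,X)=\tfrac12\pm\tfrac14(2d-1)\,\phi(X)\,1\{d=d^*(X)\}.$$
Direct calculation gives
$$\theta_\pm=\pm\tfrac14\mathbb E\phi,\qquad\mathcal E=\tfrac1{16}\mathbb E[q\phi^2],\qquad\mathrm{KL}(P_+\|P_-)\le\mathbb E[q\phi^2],\qquad\mathrm{TV}(P_+,P_-)=\tfrac12\mathbb E[q\phi].$$

*(a)* By continuity, choose $a$ with $aA_1(a)=x/N$, and let $\phi=\min(1,a/q)$. Then $\mathbb E[q\phi^2]\le a\mathbb E\phi=x/N$ and $\omega(x/N)\le2\mathbb E\phi$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives
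$$P_+^N(\hat\theta\le0)+P_-^N(\hat\theta>0)\ge\tfrac12e^{-N\,\mathrm{KL}(P_+\|P_-)}\ge\tfrac12e^{-x}.$$
On each of these events the error is at least $\mathbb E\phi/4$.

*(b)* If $j/N\ge\mathbb Eq$, take $\phi=1$. Otherwise take $\phi=1\{q<b\}+c1\{q=b\}$, with $b$ and $c\in[0,1]$ chosen so that $\mathbb E[q\phi]=j/N$. In the second case $\mathbb E\phi\ge P(q<b)$ and $\mathbb E\phi\ge j/(Nb)$. So in both cases $\kappa(j/N)\le2\mathbb E\phi$.

Couple the two samples maximally, record by record. The expected number of mismatches is at most $j/2$, so there are at most $j$ with probability at least $1/2$. On that event, let the adversary turn the $P_+$ sample into the $P_-$ sample. The estimator then takes the same value under both laws. This value is at distance at least $\mathbb E\phi/4$ from $\theta_+$ or from $\theta_-$, so the two error probabilities sum to at least $1/2$. ∎

**Proof of Theorem 4.** Let $1\le x_N=o(N)$ and $s=x_N/N$. Since $V<\infty$, dominated convergence gives
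$$\frac{A_{4/3}(a)}a=\mathbb E\Big[\frac1q\min\Big\{\frac qa,\Big(\frac aq\Big)^{1/3}\Big\}\Big]\longrightarrow0\quad\text{as }a\to0.$$
So we can choose $a=a_N\to0$ with $a/\sqrt s\to\infty$ and $A_{4/3}(a)=o(\sqrt s)$.

By Assumption 2, choose $b'$ with $P(q<2b')+r_N/b'=o(N^{-1/2})$. Put $b=a\vee b'$. Since $P(q<2a)\le3A_{4/3}(a)$, we have $P(q<2b)=o(\sqrt s)$. In particular $b\le1$ for large $N$, and
$$\mathbb E(\psi_b-\psi_0)^2\le2\,\mathbb E[q^{-1}1\{q<b\}]\longrightarrow0.\tag{12}$$

Fix $M\ge1$. Outside an event of probability $4e^{-Mx_N}$, three statements hold: $Z\le Mx_N$ in Proposition 1, $\mathcal E\le r_N+C_0Ms$, and the conclusion of Theorem 1(a) at level $Mx_N$. For any constant $M'$ we have $\kappa(M's)\le P(q<a)+M's/a=o(\sqrt s)$. Hence, outside that event,
$$|\tilde\theta'-\mathbb P_N\psi_b|\le o(\sqrt s),\tag{13}$$
with a deterministic right side, whenever $j_N=O(x_N)$.

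First take $x_N=1$ and $j_N=0$. Since $M$ is arbitrary, (12) and (13) give $\tilde\theta=\mathbb P_N\psi_0+o_P(N^{-1/2})$. This proves the normal limit.

Now let $x_N\to\infty$ and put $\zeta=\psi_b-\theta_0$. We have $\mathbb E\zeta=0$, $\mathbb E\zeta^2\to\sigma^2$ and $\sqrt s\,|\zeta|\le3\sqrt s/a\to0$. A Taylor expansion gives, for every real $u$,
$$\frac1{x_N}\log\mathbb E\exp\Big(x_Nu\,\frac{\mathbb P_N\zeta}{\sqrt s}\Big)=\frac1s\log\mathbb Ee^{u\sqrt s\,\zeta}\longrightarrow\frac{u^2\sigma^2}2.$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this convergence implies that, for every $c>0$,
$$x_N^{-1}\log P(|\mathbb P_N\zeta|>c\sqrt s)\longrightarrow-\frac{c^2}{2\sigma^2}.$$
Combine this with (13) for $M=2$, and let $c$ approach $\sigma\sqrt2$ from both sides. This proves (3). ∎

## S3 Proofs for Section 4

**Proof of Proposition 2.** Fix $t,\eta>0$. Since $\psi_0$ has no exponential moment, there are $u\ge2t$ and a sign such that $P(\pm(\psi_0-\theta_0)>u)>e^{-\eta u}$. Intersect this event with $\{q>b_0\}$ for a small $b_0>0$. This gives an event $F$ with $P(F)\ge e^{-\eta u}$, on which $\psi_{b_N}=\psi_0$ for large $N$.

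Let $Q=(1-2t/u)P+(2t/u)P(\cdot\mid F)$. By convexity, $\mathrm{KL}(Q\|P)\le2t\eta$. Under $Q$, the variable $\psi_{b_N}$ has bounded variance, and its mean is eventually at distance at least $2t$ from $\theta_0$. So the event $E_N=\{|\mathbb P_N\psi_{b_N}-\theta_0|>t\}$ satisfies $Q^N(E_N)\to1$.

The data-processing inequality gives
$$Q^N(E_N)\log\frac1{P^N(E_N)}\le2Nt\eta+\log2.$$
Since $\eta$ is arbitrary, $N^{-1}\log P^N(E_N)\to0$ for every fixed $t$. A diagonal argument gives $t_N\to0$ with $Nt_N^2\to\infty$, along which $\log P^N(E_N)=o(Nt_N^2)$. Take $x_N=Nt_N^2/(2\sigma^2)$. ∎

**Proof of Theorem 5.** Let $B_k$ count the records with $D=X=1$ in fold $k$, and let $B=\sum_kB_k$. Under $P_\nu$, $B$ is binomial with parameters $N$ and $\nu/N$. By accuracy and Markov's inequality, the event
$$E=\{\hat\theta\ge\theta_\Lambda/2,\ B\le4\Lambda\}$$
has $P_\Lambda(E)\ge1/4$.

*(a)* Put $a_k=\hat a_k(1,1)$. Then $\hat\theta=\Lambda^{-1/4}N^{-1}\sum_ka_kB_k$. On $E$ we have $\sum_ka_kB_k\ge\Lambda\sqrt N/2$, so $a_k\ge\sqrt N/8$ for some $k$. Replace $j$ records of that fold by $(Y,D,X)=(1,1,1)$. All contributions to the estimator are nonnegative, so $\hat\theta'\ge j/(8\sqrt N)$.

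For the tail bound, some fixed $k$ satisfies $P_\Lambda(a_k\ge\sqrt N/8)\ge1/(4K)$. The count $B_k$ is independent of $a_k$. Since $\Lambda/N\le1/4$ and $K\ge2$,
$$P_\Lambda(B_k=j)\ge\Big(\frac nj\Big)^j\Big(\frac\Lambda N\Big)^j\Big(1-\frac\Lambda N\Big)^n\ge(Kj)^{-j}e^{-\Lambda}.$$
When both events occur, $\hat\theta\ge j/(8\Lambda^{1/4}\sqrt N)$.

*(b)* This adapts the Poisson comparison of Devroye et al. (2016). Under both laws the DML scores equal $\Lambda^{-1/4}\sqrt N\,D_iX_i$, so $E$ is determined by them. The likelihood ratio of the score vector, $P_1$ against $P_\Lambda$, is at least $\Lambda^{-B}$. Hence $P_1(E)\ge\Lambda^{-4\Lambda}/4$. On $E$, the error under $P_1$ is at least
$$\theta_\Lambda/2-\theta_1\ge\theta_\Lambda/4=\Lambda^{3/4}/(4\sqrt N).$$

Finally, couple the two score vectors so that every nonzero score under $P_1$ is also nonzero under $P_\Lambda$. When the second vector lies in $E$, they differ in at most $4\Lambda$ positions. Replacing those records turns the first vector into the second, which produces the same error with probability at least $1/4$. ∎
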